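# Accuracy and State Complexity of the Age Analysis of Slotted ALOHA With Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngo *et al.* analyze the age of information (AoI) of $U$ energy-harvesting devices that use slotted ALOHA without feedback. For battery capacity $E$, they give a large Markov chain and an approximation with $E+1$ states. We determine how far these analyses can be improved. Let $\alpha$ be the update generation probability. Over all battery capacities, harvesting rates, transmission probabilities, and receivers that never benefit from an extra interferer, the worst relative error of the approximate average AoI vanishes if and only if $U\alpha^2\to0$. Without capture, we find the largest normalized underestimate exactly. We then consider matrix-geometric formulas for the age-violation probability without capture, with fixed $E$ and generic parameters. When the update and harvesting rates scale as $1/U$, an error $o(U^{-k})$ over a horizon of order $U$ requires $(E+1)\binom{E+k}{k}$ states, and this many suffice. An exact formula requires $(E+1)\binom{U+E-1}{E}$ states.

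## I. Introduction

Energy harvesting introduces memory into random access. A device that has just transmitted must recharge, so the interference seen by the other devices is correlated over time. This correlation does not enter the throughput, but it affects the age of information (AoI).

Ngo *et al.* [1] treat it in two ways. The first tracks the battery profile of all devices and uses $2(E+1)\binom{U+E-1}{E}$ states. The second assumes that the profile is independent across slots. It needs only $E+1$ states, yields both the average AoI and the age-violation probability (AVP), and underlies all optimized designs in [1]. The journal version [2] follows the same two routes. Related AoI analyses appear in [3], [4], and lower bounds on the AoI without feedback in [5]. To our knowledge, no error bound is known for the approximation of [1], [2].

The closest general results come from mean-field theory. Decoupling is asymptotically exact for many access protocols [6]. For smooth population models, its error is $O(1/U)$ [7] and can be reduced by correction terms [8]. The constants in these results depend on the model, so they give no guarantee that is uniform over batteries and policies. Nor do they say how many states a given accuracy requires.

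This paper answers both questions.

- For monotone receivers, the approximate average AoI is within a factor $\exp(2U\alpha^2/(1-\alpha))$ of the true one, for every battery capacity, harvesting rate, and policy (Theorem 1). In the 1000-device example of [1], optimizing the transmission probabilities with an exact analysis can therefore gain at most 2.6%.
- The scale $U\alpha^2$ is sharp. Without capture, the worst underestimate is approached by devices that harvest in every slot, have large batteries, and transmit only at odd battery levels (Theorem 2).
- Without capture, for generic parameters and rare updates, we find the exact number of states needed for each order of accuracy of the AVP (Theorem 3). In particular, no model with fewer than $(E+1)^2$ states improves on the order of the error in [1].

We borrow Lindeberg's replacement method, the idea that a frozen environment is the worst one [9], the truncation of a hierarchy of modes [10], and the Hankel-matrix bound of model reduction [11].

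*Notation:* We write $[m:n]=\{m,\dots,n\}$. Battery-indexed vectors start at index $0$. We denote the $l$th unit vector by $\mathbf u_l$, the all-one vector by $\mathbf 1$, and the entrywise product by $\circ$. Absolute values and inequalities of matrices are entrywise. Transposition involves no conjugation.

## II. System Model

We consider a device of interest and $N=U-1\ge1$ interferers. The devices are independent, identical, and in steady state.

*1) Energy Harvesting and Medium Access:* As in [1], a device receives a reading in each slot with probability (w.p.) $\alpha\in(0,1)$. At battery level $b\in[0:E]$, it sends this reading w.p. $\pi_b$ and spends all $b$ energy units. Here, $\pi_0=0$ and $\pi_E>0$. A silent device with $b<E$ harvests one unit w.p. $\eta\in(0,1]$.

The battery level is an irreducible aperiodic Markov chain with transition matrix $\mathbf P$ and stationary law $\boldsymbol\nu$. We set
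$$\rho=\alpha\sum_b\nu_b\pi_b,\qquad \beta=\min\{\alpha,\eta\}.$$
Thus, $\rho$ is the probability that a device transmits in a given slot.

*2) Receiver:* Let $\mathbf e\in[0:E]^N$ list the energies sent by the interferers in slot $t$. A packet of energy $b$ is decoded if $V_t\le w(b,\mathbf e)$, where the $V_t$ are independent and uniform on $[0,1]$, and $w$ is symmetric in $\mathbf e$. We assume that the throughput is positive.

The receiver is *monotone* if $w$ does not increase when a zero entry of $\mathbf e$ becomes positive. It is *without capture* if $w(b,\mathbf e)=s_b\mathbb 1\{\mathbf e=\mathbf 0\}$ for some $s_b\in[0,1]$.

*3) Age of Information:* Let $Y$ be the inter-refresh time, and let $z(t)$ be the probability that the device of interest delivers nothing in slots $[1:t]$. Then $z(t)=\mathbb E[(Y-t)^+]/\mathbb E[Y]$. The average AoI and the AVP of [1] are
$$\bar\Delta=1+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]}=\frac12+\sum_{t\ge0}z(t),\qquad \zeta(\theta)=z(\theta-1).\tag{1}$$

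Simplification 1 of [1] makes every interferer *memoryless*: its transmitted energy keeps its one-slot law but is drawn independently in each slot. We denote the resulting quantities by $\tilde\Delta$ and $\tilde z$. The simplification leaves $\mathbb E[Y]$ unchanged.

*Remark 1:* In this paper, "exact" refers to the protocol itself. The large chain in [1] multiplies the decoding probability by the profile transition probability, and so omits the fact that a collision empties an interferer's battery. For example, let $U=2$ and $E=\pi_1=1$. Two slots at distance two are both free of interference w.p. $1-2\rho+\rho\alpha\eta$, whereas the product rule gives $1-2\rho+\rho\alpha[(1-\alpha)^2+\alpha\eta]$. The kernel (6) below retains this dependence.

## III. Accuracy of the Approximate Analysis

### A. A Uniform Guarantee

**Lemma 1.** We have $\rho\le\beta$. A device transmits in every slot of a finite nonempty set $\mathcal B$ w.p. at most $\rho\beta^{|\mathcal B|-1}$.

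*Proof:* The transmission slots form a stationary renewal process. Let $u(t)$ be the probability of a transmission in slot $t>0$, given one in slot $0$. Since $u(t)\to\rho$, it suffices to show that $u(t)\le\beta$.

A transmission needs a new reading, so $u(t)\le\alpha$. It is also preceded by a last slot $t'$ in which the battery moves from $0$ to $1$. Such a move occurs in slot $t'$ w.p. at most $\eta$, and the subsequent time to transmission has a law that does not depend on $t'$. Summing over $t'$ gives $u(t)\le\eta$. ∎

**Theorem 1.** For every monotone receiver,
$$\Big(1+\frac{2\rho^2}{1-\rho}\Big)^{-N}\le\frac{\bar\Delta-1}{\tilde\Delta-1}\le\Big(1+\frac{2\rho\beta}{1-\beta}\Big)^{N}.$$
Furthermore, $-N\rho^2\le z(t)-\tilde z(t)\le N\rho\beta$ for all $t$.

*Proof:* In system $j\in[0:N]$, let the first $j$ interferers follow the protocol and the others be memoryless. Denote its metrics by $z^{(j)}$ and $\Delta^{(j)}$. Each system is driven by a finite irreducible chain and has positive throughput, so $\Delta^{(j)}<\infty$.

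Fix $j\ge1$ and silence interferer $j$. Let $\mathcal X$ be the resulting set of delivery slots, $\Delta^\circ$ its average AoI, and $n_t=|\mathcal X\cap[1:t]|$. By monotonicity, restoring interferer $j$ in either form can only delete points of $\mathcal X$. Hence, $\Delta^\circ\le\min\{\Delta^{(j-1)},\Delta^{(j)}\}$. Moreover, interferer $j$ deletes a point only if it transmits in that slot.

Condition on everything except interferer $j$, including the $V_t$. If $n_t\le1$, the probability of no delivery depends only on the one-slot law of interferer $j$, so it is the same in systems $j-1$ and $j$. If $n_t=m\ge2$, this probability is at most $\rho\beta^{m-1}$ in system $j$ and at most $\rho^m$ in system $j-1$. Therefore,
$$-\sum_{m\ge2}\rho^m\,\mathbb P[n_t=m]\le z^{(j)}(t)-z^{(j-1)}(t)\le\sum_{m\ge2}\rho\beta^{m-1}\,\mathbb P[n_t=m].\tag{2}$$
Summing over $j$ proves the bounds on $z-\tilde z$.

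The number of $t$ with $n_t=m$ is the gap between the $m$th and $(m+1)$th positive points of $\mathcal X$. Let $Y_0,Y_1,\dots$ be the stationary sequence of gaps of $\mathcal X$. The gap that covers the origin is sampled in proportion to its length (Palm inversion [12]). Together with the Cauchy–Schwarz inequality, this gives
$$\sum_{t\ge0}\mathbb P[n_t=m]=\frac{\mathbb E[Y_0Y_m]}{\mathbb E[Y_0]}\le\frac{\mathbb E[Y_0^2]}{\mathbb E[Y_0]}=2(\Delta^\circ-1).$$
Summing (2) over $t$, we obtain
$$-\frac{2\rho^2}{1-\rho}\big(\Delta^{(j)}-1\big)\le\Delta^{(j)}-\Delta^{(j-1)}\le\frac{2\rho\beta}{1-\beta}\big(\Delta^{(j-1)}-1\big).$$
Iterating over $j$ completes the proof. ∎

### B. The Worst Case Without Capture

**Theorem 2.** Without capture,
$$\frac{\bar\Delta-\tilde\Delta}{\mathbb E[Y]}\le\Big(1+\frac{\rho(\beta-\rho)}{1-\beta}\Big)^N-1.\tag{3}$$
For every $U\ge2$ and $\alpha\in(0,1)$, the supremum of the left-hand side over $(\eta,E,\boldsymbol\pi,\mathbf s)$ equals $\kappa^N-1$, where
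$$\kappa=1+\frac{\alpha^2}{4(1-\alpha)}.$$
It is approached by $\eta=1$, $s_b=1$, and $\pi_b=\mathbb 1\{b\text{ odd}\}$, as $E\to\infty$ through odd values. For these systems, $\bar\Delta/\tilde\Delta\to\kappa^N$.

*Proof:* Let $T$ be the time between two transmissions of a device, and $B$ the energy of the second one. Suppose first that each packet escapes collision independently w.p. $c$. Then $Y=T+\mathbb 1\{\text{failure}\}Y'$, where $Y'$ is an independent copy of $Y$. Taking first and second moments, we find that $\mathbb E[Y]=\mathbb E[T]/(c\,\mathbb E[s_B])$ and that the average AoI is
$$D(c)=1+\frac{\mathbb E[T^2]}{2\mathbb E[T]}-\frac{\mathbb E[Ts_B]}{\mathbb E[s_B]}+\frac{\mathbb E[T]}{c\,\mathbb E[s_B]}.\tag{4}$$
In particular, $\tilde\Delta=D((1-\rho)^N)$.

*Upper bound.* Call an interferer *frozen* if, w.p. $\rho/\beta$, it transmits independently w.p. $\beta$ in every slot, and otherwise never transmits. It transmits throughout a nonempty set $\mathcal B$ w.p. exactly $\rho\beta^{|\mathcal B|-1}$.

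Given everything except one interferer, there is no delivery in $[1:t]$ if and only if this interferer transmits throughout a certain set of slots. By Lemma 1, replacing it by a frozen one cannot decrease $z(t)$. Replacing all interferers in turn gives
$$\bar\Delta\le\mathbb E\big[D((1-\beta)^K)\big],\qquad K\sim\mathrm{Bin}(N,\rho/\beta).\tag{5}$$
Now (3) follows from (4), (5), and
$$(1-\rho)^N\,\mathbb E\big[(1-\beta)^{-K}\big]=\Big[(1-\rho)\Big(1+\frac{\rho}{1-\beta}\Big)\Big]^N=\Big(1+\frac{\rho(\beta-\rho)}{1-\beta}\Big)^N.$$
This is at most $\kappa^N$, because $\rho(\beta-\rho)\le\beta^2/4$ and $\beta\le\alpha$.

*Construction.* Fix an integer $\ell\ge2$. Let $\eta=1$, $s_b=1$, and $\pi_b=\mathbb 1\{\ell\text{ divides }b+1\}$, where $\ell$ divides $E+1$. Until its battery fills, a device can transmit only at multiples of $\ell$ slots after its previous transmission. As $E\to\infty$, $T$ converges in law and in its first two moments to $\ell$ times a geometric variable with parameter $\alpha$. Hence, $\rho\to\alpha/\ell$.

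The finite-dimensional laws of the stationary transmission process also converge. In the limit, each device picks a uniform residue modulo $\ell$ and transmits independently w.p. $\alpha$ in the slots with that residue. The device of interest shares its residue with $K\sim\mathrm{Bin}(N,1/\ell)$ interferers, so the limiting system satisfies (5) with equality. By Fatou's lemma applied to (1), the gap in (5) tends to zero. Thus,
$$\frac{\bar\Delta-\tilde\Delta}{\mathbb E[Y]}\to\Big(1+\frac{\alpha^2(\ell-1)}{\ell^2(1-\alpha)}\Big)^N-1,\qquad \tilde\Delta-\mathbb E[Y]\to1-\frac\ell2,$$
where the second limit follows from (4). Taking $\ell=2$ proves the remaining claims. ∎

Theorems 1 and 2 together give the following threshold.

**Corollary 1.** The supremum of $\max\{\bar\Delta/\tilde\Delta,\tilde\Delta/\bar\Delta\}$ over $\eta$, $E$, $\boldsymbol\pi$, and monotone receivers lies between
$$\Big(1+\frac{\alpha^2}{4(1-\alpha)}\Big)^{U-1}\quad\text{and}\quad\Big(1+\frac{2\alpha^2}{1-\alpha}\Big)^{U-1}.$$
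It tends to one if and only if $U\alpha^2\to0$.

A large population at moderate load is therefore not enough. For fixed $\alpha$, take $\ell=\lceil\alpha U\rceil$ in the construction, and let $E$ and then $U$ grow. The load tends to one packet per slot, yet the limit of $\bar\Delta/\tilde\Delta$ is at least $e^{\alpha/(1-\alpha)}$.

## IV. The Number of States Needed

A *$d$-state model* is a formula $\hat z(t)=\mathbf a^{\mathsf T}\mathbf G^t\mathbf b$ with $\mathbf G\in\mathbb C^{d\times d}$. Its coefficients may depend arbitrarily on the system parameters. Any analysis that represents $Y$ as the absorption time of a chain with $d$ transient states gives such a model.

We consider rare updates. Fix $E$, $\boldsymbol\pi$, $h>0$, $\tau>0$, $g\ge0$, and an integer $k\ge0$. Let
$$\alpha\to0,\qquad\eta=h\alpha,\qquad N\alpha\to g,\qquad N\ge k.$$
This covers both fixed $U$ and $\alpha=g/U$. The *error* of a model is $\max_{0\le t\le\tau/\alpha}|\hat z(t)-z(t)|$.

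We have $\mathbf P=\mathbf I+\alpha\mathbf L+O(\alpha^2)$, where the generator $\mathbf L$ has rate $h$ from $b$ to $b+1$ and rate $\pi_b$ from $b$ to $0$. Its eigenvalues are $\lambda_0=0$ and $\lambda_1,\dots,\lambda_E$, the latter with negative real parts. Define
$$d_k=(E+1)\binom{E+k}{k}.$$

**Theorem 3.** In the above regime, the following statements hold.

(a) If $\mathbf L$ has simple eigenvalues, then for any receiver there is a $d_k$-state model with error $O((N\alpha^2)^{k+1})$. For $k=0$, it is the approximation of [1].

(b) Consider decoding without capture, with fixed $\mathbf s$. For Lebesgue-almost every $(h,\boldsymbol\pi,\mathbf s)$, there is $c_0>0$ such that, for small $\alpha$, every model with fewer than $d_k$ states has error at least $c_0(N\alpha^2)^k$.

### A. Construction: Proof of (a)

Let $\mathbf P_b=\alpha\pi_b\mathbf u_b\mathbf u_0^{\mathsf T}$ for $b\ge1$, and $\mathbf P_0=\mathbf P-\sum_{b\ge1}\mathbf P_b$. The joint battery transition without a delivery has kernel
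$$\mathbf F=\mathbf P^{\otimes U}-\mathbf R,\qquad\mathbf R=\sum_{b\ge1}\sum_{\mathbf e}w(b,\mathbf e)\,\mathbf P_b\otimes\mathbf P_{e_1}\otimes\dots\otimes\mathbf P_{e_N}.\tag{6}$$
Hence, $z(t)=(\boldsymbol\nu^{\otimes U})^{\mathsf T}\mathbf F^t\mathbf 1$.

Write $\mathbf P=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^{-1}$, where column $0$ of $\boldsymbol\Phi$ is $\mathbf 1$ and row $0$ of $\boldsymbol\Phi^{-1}$ is $\boldsymbol\nu^{\mathsf T}$. Since $\mathbf L$ has simple eigenvalues, we can choose $\boldsymbol\Phi$ to converge to an eigenbasis of $\mathbf L$, and $\Lambda_{ll}=1+\alpha\lambda_l+O(\alpha^2)$. From now on, we express each tensor factor in this basis. Then $z(t)=[\mathbf F^t]_{\mathbf 0,\mathbf 0}$.

The *level* of a tensor index is the number of interferers whose coordinate is nonzero. Let $\mathbf F_k$ be the principal submatrix of $\mathbf F$ on the indices of level at most $k$, and set
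$$z_k(t)=[\mathbf F_k^t]_{\mathbf 0,\mathbf 0}.$$
The matrix $\mathbf F_k$ commutes with permutations of the interferers, and the permutation-invariant vectors form a space of dimension $d_k$. Thus, $z_k$ is a $d_k$-state model. Clearly, $z_N=z$. Also, $z_0=\tilde z$, because the $(0,0)$ entry of $\boldsymbol\Phi^{-1}\mathbf P_e\boldsymbol\Phi$ is the stationary probability of sending energy $e$.

Let $\mathbf J=\mathbf 1\mathbf 1^{\mathsf T}/(E+1)$. We have $|\boldsymbol\Lambda|\le\mathbf I$, $0\le w\le1$, and $\mathbf P_b=O(\alpha)$ for $b\ge1$. Hence, for some constant $C$,
$$|\mathbf R|\le C\alpha\mathbf J\otimes(\mathbf I+C\alpha\mathbf J)^{\otimes N}.\tag{7}$$

The difference $z(t)-z_k(t)$ is a sum over index paths from $\mathbf 0$ to $\mathbf 0$ that exceed level $k$. On each such path, at least $k+1$ interferers leave coordinate $0$ and return to it.

Expand $\mathbf F=\boldsymbol\Lambda^{\otimes U}-\mathbf R$ and fix the $m$ steps that use $\mathbf R$. There are at most $t^m/m!$ choices. The bound (7) factorizes over the devices:

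- The device of interest contributes at most $(C\alpha)^m$.
- Any interferer contributes at most $(1+C\alpha)^m$.
- An interferer that leaves $0$ and returns uses the term $C\alpha\mathbf J$ at least twice. It contributes at most $(mC\alpha)^2(1+C\alpha)^m$.

For $t\le\tau/\alpha$, it follows that
$$|z(t)-z_k(t)|\le N^{k+1}\sum_{m\ge0}\frac{(C\tau)^m}{m!}(mC\alpha)^{2k+2}e^{CN\alpha m}=O\big((N\alpha^2)^{k+1}\big),$$
since $N\alpha$ is bounded. ∎

### B. An Algebraic Lemma

The converse rests on showing that none of the $d_k$ coordinates is redundant. Let $\mathbf n$ range over the vectors of $E$ nonnegative integers with $|\mathbf n|=\sum_ln_l\le k$. We write $\mathbf n\cdot\boldsymbol\lambda=\sum_ln_l\lambda_l$ and use multi-index notation. The relation $\mathbf n'<\mathbf n$ means that $\mathbf n'\le\mathbf n$ and $\mathbf n'\ne\mathbf n$.

For $\mathbf r\in\mathbb C^{E+1}$, $\boldsymbol\gamma\in\mathbb C^E$, and $c\in\mathbb C$, let $\mathbf K=\mathrm{diag}(\lambda_0,\dots,\lambda_E)-c\,\mathbf r\mathbf r^{\mathsf T}$. Define a $d_k\times d_k$ matrix $\mathbf M$, acting on vectors with blocks $\mathbf x_{\mathbf n}\in\mathbb C^{E+1}$, by
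$$(\mathbf M\mathbf x)_{\mathbf n}=\big(\mathbf K+(\mathbf n\cdot\boldsymbol\lambda)\mathbf I\big)\mathbf x_{\mathbf n}-c\,\mathbf r\mathbf r^{\mathsf T}\sum_{\mathbf n'<\mathbf n}\binom{\mathbf n}{\mathbf n'}\boldsymbol\gamma^{\mathbf n-\mathbf n'}\mathbf x_{\mathbf n'}.\tag{8}$$
Let $\mathbf x^\circ$ have block $\mathbf 0$ equal to $\mathbf u_0$ and all other blocks equal to zero.

**Lemma 2.** Suppose that $\mathbf r$ and $\boldsymbol\gamma$ have no zero entry, and that the numbers $\mathbf n\cdot\boldsymbol\lambda$ with $|\mathbf n|\le\max\{k,1\}$ are distinct. Then, for all but finitely many $c$, the vectors $\mathbf M^j\mathbf x^\circ$, $j\ge0$, span $\mathbb C^{d_k}$.

*Proof:* Let $f(p)=\sum_{l=0}^Er_l^2/(p-\lambda_l)$. Then $\det(p\mathbf I-\mathbf K)=(1+cf(p))\prod_l(p-\lambda_l)$. For $c\ne0$, the eigenvalues $\mu$ of $\mathbf K$ are thus the solutions of $c=-1/f(\mu)$. The corresponding left eigenvector $\mathbf v_\mu$ has entries $r_l/(\mu-\lambda_l)$.

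Since $\mu$ determines $c$, a fixed nonzero rational function vanishes at an eigenvalue of $\mathbf K$ for only finitely many $c$. We apply this to $f'(\mu)$, and to $f(\mu+(\mathbf n-\mathbf n')\cdot\boldsymbol\lambda)-f(\mu)$ for $\mathbf n\ne\mathbf n'$. The latter function is nonzero because $f$ is not periodic. As $\mathbf M$ is block triangular, its eigenvalues $\mu+\mathbf n\cdot\boldsymbol\lambda$ are therefore simple for all but finitely many $c$.

It then suffices to show that $\hat{\mathbf x}(p)=(p\mathbf I-\mathbf M)^{-1}\mathbf x^\circ$ has a pole at every eigenvalue. The block $\hat{\mathbf x}_{\mathbf 0}=(p\mathbf I-\mathbf K)^{-1}\mathbf u_0$ has a pole at each $\mu$, because $\mathbf v_\mu^{\mathsf T}\mathbf u_0=r_0/\mu\ne0$. For $\mathbf n\ne\mathbf 0$,
$$\hat{\mathbf x}_{\mathbf n}(p)=-c\,\chi_{\mathbf n}(p,c)\big((p-\mathbf n\cdot\boldsymbol\lambda)\mathbf I-\mathbf K\big)^{-1}\mathbf r,$$
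where
$$\chi_{\mathbf n}(p,c)=\sum_{\mathbf n'<\mathbf n}\binom{\mathbf n}{\mathbf n'}\boldsymbol\gamma^{\mathbf n-\mathbf n'}\mathbf r^{\mathsf T}\hat{\mathbf x}_{\mathbf n'}(p).$$
Since the spectrum is simple, $\chi_{\mathbf n}$ is regular at $p=\mu+\mathbf n\cdot\boldsymbol\lambda$. Also, $\mathbf v_\mu^{\mathsf T}\mathbf r=f(\mu)\ne0$. The required pole is thus present unless
$$\chi_{\mathbf n}\big(\mu+\mathbf n\cdot\boldsymbol\lambda,\,-1/f(\mu)\big)=0.\tag{9}$$

The left-hand side of (9) is rational in $\mu$, so it remains to show that it is not identically zero. Let $\lambda_*$ be an eigenvalue of $\mathbf L$ with the smallest real part, and let $\mu\to\lambda_*$. Then $c\to0$ and $p\to p_*=\lambda_*+\mathbf n\cdot\boldsymbol\lambda$.

For every $\mathbf n'<\mathbf n$ and every $l$, we have $\mathrm{Re}\,p_*<\mathrm{Re}(\lambda_l+\mathbf n'\cdot\boldsymbol\lambda)$. Hence, the blocks $\hat{\mathbf x}_{\mathbf n'}$ are continuous at $(p,c)=(p_*,0)$. At this point, $\hat{\mathbf x}_{\mathbf 0}=\mathbf u_0/p_*$ and the others vanish. The left-hand side of (9) therefore tends to $\boldsymbol\gamma^{\mathbf n}r_0/p_*\ne0$. ∎

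### C. Converse: Proof of (b)

*1) Generic Parameters:* We require that the numbers $\mathbf n\cdot\boldsymbol\lambda$ be distinct as in Lemma 2. We also require that $\boldsymbol\psi^{\mathsf T}\mathbf v\ne0$ for every left eigenvector $\boldsymbol\psi$ of $\mathbf L$ and for $\mathbf v\in\{\boldsymbol\pi,\mathbf s\circ\boldsymbol\pi\}$.

Together, these conditions say that $\prod_{\mathbf n\ne\mathbf n'}(\mathbf n-\mathbf n')\cdot\boldsymbol\lambda$ and the two determinants $\det[\mathbf v,\mathbf L\mathbf v,\dots,\mathbf L^E\mathbf v]$ are nonzero. All three are polynomials in $(h,\boldsymbol\pi,\mathbf s)$, the first because it is symmetric in $\lambda_1,\dots,\lambda_E$.

These polynomials are not identically zero. Take positive $s_b$ and rationally independent $\pi_1,\dots,\pi_E$. At $h=0$, we have $\lambda_l=-\pi_l$ with left eigenvector $\mathbf u_l-\mathbf u_0$, for $l\ge1$. By continuity, and because the left eigenvector for $\lambda_0$ is positive when $h>0$, both conditions hold for small $h>0$. They thus hold almost everywhere.

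*2) Symmetric Form:* Without capture, in the original basis,
$$\mathbf R=\alpha(\mathbf s\circ\boldsymbol\pi)\mathbf u_0^{\mathsf T}\otimes(\mathbf P-\alpha\boldsymbol\pi\mathbf u_0^{\mathsf T})^{\otimes N}.$$
Entry $0$ of a right eigenvector of $\mathbf L$ is nonzero. Otherwise, rows $0,\dots,E-1$ of the eigenvalue equation would successively force all entries to vanish. By Step 1, the rank-one matrices $(\mathbf s\circ\boldsymbol\pi)\mathbf u_0^{\mathsf T}$ and $\boldsymbol\pi\mathbf u_0^{\mathsf T}$ therefore have no zero entry in the limiting eigenbasis.

We can make each of them symmetric by rescaling eigenvectors $1,\dots,E$ by complex factors, with one scaling for the device of interest and another for the interferers. This leaves $z_k$ unchanged and gives
$$\mathbf F=\boldsymbol\Lambda^{\otimes U}-\alpha\,\mathbf r\mathbf r^{\mathsf T}\otimes(\boldsymbol\Lambda-\alpha\,\mathbf q\mathbf q^{\mathsf T})^{\otimes N}.\tag{10}$$
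Here, $\mathbf r$ and $\mathbf q$ converge to vectors with no zero entry, for which we use the same symbols.

An interferer index has *type* $\mathbf n$ if $n_l$ of its coordinates equal $l$, for each $l\ge1$. The number of such indices is $m_{\mathbf n}\ge\binom N{|\mathbf n|}$. Write the block of column $\mathbf 0$ of $\mathbf F_k^t$ at any index of type $\mathbf n$ as $\alpha^{|\mathbf n|}\mathbf x_{\mathbf n}(t)$. Since $\mathbf F_k$ is symmetric,
$$z_k(t+t')=\sum_{\mathbf n}m_{\mathbf n}\alpha^{2|\mathbf n|}\,\mathbf x_{\mathbf n}(t)^{\mathsf T}\mathbf x_{\mathbf n}(t').\tag{11}$$

*3) Limiting Dynamics:* Fix a row of $(\boldsymbol\Lambda-\alpha\mathbf q\mathbf q^{\mathsf T})^{\otimes N}$ of type $\mathbf n$. Consider the column indices obtained from it by setting $i$ nonzero coordinates to zero, changing $i'$ nonzero coordinates to other nonzero values, and making $j$ zero coordinates nonzero.

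There are $O(N^j)$ such columns, each with entry $O(\alpha^{i+i'+j})$. The normalization of $\mathbf x$ adds a factor $\alpha^{j-i}$. Their total coefficient is therefore $O(\alpha^{i'}(N\alpha^2)^j)$, which tends to zero unless $i'=j=0$.

The remaining columns have types $\mathbf n'\le\mathbf n$. The total coefficient of type $\mathbf n'$ tends to $c\binom{\mathbf n}{\mathbf n'}\boldsymbol\gamma^{\mathbf n-\mathbf n'}$, where
$$\gamma_l=-q_0q_l,\qquad c=\lim(1-\alpha q_0^2)^N=e^{-gq_0^2}.$$
Thus, (10) gives $\mathbf x(t+1)=(\mathbf I+\alpha\mathbf M+o(\alpha))\mathbf x(t)$, with $\mathbf M$ as in (8) and $\mathbf x(0)=\mathbf x^\circ$. It follows that
$$\mathbf x(\lfloor u/\alpha\rfloor)\to e^{u\mathbf M}\mathbf x^\circ,\qquad u\ge0.\tag{12}$$

Multiplying $\mathbf s$ by a positive scalar has the same effect on $\mathbf M$ as multiplying $c$ by it. By Lemma 2 and Fubini's theorem, the vectors $\mathbf M^j\mathbf x^\circ$ span $\mathbb C^{d_k}$ for almost every $(h,\boldsymbol\pi,\mathbf s)$.

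*4) Hankel Matrix:* For such parameters, the vectors $e^{u\mathbf M}\mathbf x^\circ$, $u\in[0,\tau/2]$, also span $\mathbb C^{d_k}$, as we see by differentiating at $u=0$. Choose $u_1,\dots,u_{d_k}$ that give a basis, and let $t_i=\lfloor u_i/\alpha\rfloor$. By (12), the matrix $\mathbf X$ with columns $\mathbf x(t_i)$ has a bounded inverse. By (11),
$$[z_k(t_i+t_j)]_{i,j}=\mathbf X^{\mathsf T}\mathbf D\mathbf X,$$
where $\mathbf D$ is diagonal with entries $m_{\mathbf n}\alpha^{2|\mathbf n|}=\Omega((N\alpha^2)^k)$. The smallest singular value of this matrix is hence $\Omega((N\alpha^2)^k)$. By part (a) and $N\alpha^2\to0$, the same holds for $\mathbf H=[z(t_i+t_j)]_{i,j}$.

For a model with fewer than $d_k$ states, the matrix $[\hat z(t_i+t_j)]_{i,j}$ is singular. One of its entries must therefore differ from the corresponding entry of $\mathbf H$ by at least $\sigma_{\min}(\mathbf H)/d_k$. Since $t_i+t_j\le\tau/\alpha$, this proves (b). ∎

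**Corollary 2.** Fix $U\ge2$ and $E\ge1$. Without capture, for almost every $(\alpha,\eta,\boldsymbol\pi,\mathbf s)$, the smallest model that equals $z(t)$ for all $t$ has exactly $(E+1)\binom{U+E-1}{E}$ states.

*Proof:* This number is $d_N$. Restricting (6) to permutation-invariant vectors gives an exact model of this size. By Theorem 3(b) with $k=N$ and $g=0$, this model is minimal for some parameter value.

For a minimal $d$-state model, the vectors $\mathbf G^j\mathbf b$, $j<d$, form a basis, and so do the vectors $\mathbf a^{\mathsf T}\mathbf G^i$, $i<d$. Hence, $\det[z(i+j)]_{0\le i,j<d_N}\ne0$ at that parameter value. This determinant is a rational function of the parameters, so it is nonzero almost everywhere. Wherever it is nonzero, no smaller model is exact. ∎

## V. Numerical Example

The main example of [1] has $U=1000$, $E=8$, $U\alpha\le2.5$, rate $0.8$ bits per channel use, and signal-to-noise ratios of at most $8$.

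### A. Monotonicity of the Receiver With Capture

With capture, $w$ is a product of one factor for the packet of interest and one for each stronger packet. A new interferer can add a factor and can add interference to existing factors. It suffices to check that added interference does not increase a factor.

Normalize the noise power to one. Let $I$ be the noise-plus-interference power, $x$ the signal power divided by $I$, and $v$ the sum of the squared interferer powers divided by $I^2$. In the normal approximation used in [1], a factor is an increasing function of $(C-R)/\sqrt V$, where
$$C=\tfrac12\ln(1+x),\qquad R=0.8\ln2,\qquad V=\frac{x^2(1-v)+2x}{2(1+x)^2}.$$

Increase the power of one interferer continuously, and let $y$ be this power divided by $I$. The derivatives of $x$ and $v$ with respect to $\ln I$ are $-x$ and $2(y-v)$. Hence,
$$\xi=\frac{d\ln V}{d\ln I}=\frac{2+2x(v-y)}{2+x(1-v)}-\frac2{1+x}.$$
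Since $y^2\le v\le1$, we have $v-1\le2(v-y)\le2$. This gives $-1\le\xi\le(x^2+2x-1)/(1+x)$.

The factor is nonincreasing if $(R-C)\xi\le x/(1+x)$. There are two cases.

- If $C\ge R$, then $2<x\le8$, and $(R-C)\xi\le C-R<0.55<x/(1+x)$.
- If $C<R$, then $x<2.04$, and it suffices that $(R-C)(x+2-1/x)\le1$. On $(0,0.5]$, $[0.5,1]$, and $[1,2.04]$, this product is at most $0.56\cdot0.5$, $0.36\cdot2$, and $0.21\cdot3.55$, respectively.

### B. Consequences

Theorem 1 thus applies with and without capture. For $\alpha\le0.0025$, we have $(1+2\alpha^2/(1-\alpha))^{999}<1.0127$. The approximate average AoI is therefore within 1.3% of the true value for every $\boldsymbol\pi$. A global minimizer of the approximation is within 2.6% of the true optimum over $\boldsymbol\pi$.

For $E=8$, the first three models of Theorem 3 have $9$, $81$, and $405$ states. When $\alpha$ and $\eta$ scale as $1/U$, their errors are $O(U^{-1})$, $O(U^{-2})$, and $O(U^{-3})$. For generic parameters without capture, an exact model for $U=1000$ needs about $2.3\cdot10^{20}$ states.

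## VI. Conclusions

We determined how much room is left to improve the AoI analysis of energy-harvesting slotted ALOHA without feedback. For monotone receivers, the independence approximation is uniformly accurate exactly when $U\alpha^2\to0$. Without capture, its largest underestimate is $\kappa^{U-1}-1$ mean inter-refresh times. For generic systems without capture and with rare updates, successive orders of accuracy of the AVP cost exactly $d_0,d_1,d_2,\dots$ states.

Two restrictions remain. The extremal example uses $\eta=1$ and large batteries, and we have not determined the worst case for a fixed small $\eta$. The state lower bounds concern matrix-geometric formulas for the AVP, and they do not exclude faster algorithms of another form.
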